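\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\bx{\boldsymbol{x}}
\def\bX{\boldsymbol{X}}
\def\btau{\boldsymbol{\tau}}
\def\e{\varepsilon}
\def\1{\mathbf{1}}
\def\val{\operatorname{val}}
\def\PSPACE{\mathsf{PSPACE}}
\def\Ppoly{\mathsf{P/poly}}
\def\BPP{\mathsf{BPP}}

\begin{document}

\title{The Mean-Field Barrier for the Multiple Optimal Stopping\\ of Brownian Motions with Concave Rewards}
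\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the polynomial rates of accuracy at which a basic multiple optimal stopping problem is tractable. We consider $N$ independent Brownian motions started in $[0,1]$, and a terminal reward which is a concave Lipschitz function of their empirical measure. The mean-field relaxation gives the value at polynomial cost with error $O(N^{-1/2})$, or $O(N^{-1})$ if the reward has a Lipschitz derivative in the measure. We prove that, in the worst case, both rates are barriers. First, an algorithm that accesses the reward through its values and derivatives needs $\exp(cN^{1/6})$ evaluations to gain a certain fixed power of $\log N$. This bound is unconditional and holds for every network architecture and training method. Second, we construct a single concave quadratic reward for which ReLU networks of polynomial size reach the $L^1$ error $N^{-1-\delta}$, for a given $\delta>0$, if and only if $\PSPACE\subset\Ppoly$. The proofs use a strictly convex martingale, which makes a reward concave at the scale of the fluctuations and leaves all expected payoffs almost unchanged, up to a common constant.
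\end{abstract}

\section{Introduction}

\noindent\textbf{Multiple Optimal Stopping.} In a multiple optimal stopping problem, a planner observes $N$ processes and selects one stopping time for each of them. The reward depends jointly on the $N$ stopped positions. A typical example is the liquidation of $N$ assets by a risk-averse investor. Dynamic programming reduces the problem to nested single stopping problems (see Kobylanski, Quenez and Rouy-Mironescu \cite{KQR}), but the recursion runs through all $2^N$ sets of surviving processes.

\noindent\textbf{Deep Learning and the Curse of Dimensionality.} For a single stopping time, neural networks perform well in high dimension, as shown by Becker, Cheridito and Jentzen \cite{BCJ}. Gonon \cite{Gonon} proved that, for a fixed number of exercise dates, the value function is approximated by networks of size polynomial in the dimension and in the inverse accuracy. Ye and Wong \cite{YW} obtained a result of this kind for optimal switching with a fixed number of regimes. Deep learning algorithms for multiple stopping were proposed by Han and Li \cite{HL} and by Laurière and Talbi \cite{LT}. The latter work, which is our starting point, avoids the search over $2^N$ decisions by stopping at most one process per time step. Its error bounds are for fixed $N$, and they contain a network approximation error whose dependence on $N$ is not estimated. This leaves open whether multiple stopping can be solved accurately at a cost polynomial in $N$.

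\noindent\textbf{The Mean-Field Benchmark.} When the processes are exchangeable, the problem has a mean-field limit, studied by Talbi, Touzi and Zhang \cite{TTZ1,TTZ2}. See also \cite{CJS} for a model with both control and stopping, and \cite{Munoz} for optimal convergence rates in mean field control. The limit provides an approximation that improves with $N$, so the main reason to attack the $N$-dimensional problem is to do better than this approximation. For a fixed finite-state restless bandit whose relaxation has a unique solution, Yan, Wang and Ying \cite{YWY} achieve such an improvement by a Gaussian correction.

On the negative side, many discrete stochastic control problems are $\PSPACE$-hard \cite{Pap,PT}, some even to approximate \cite{CFLS}. Allender et al.\ \cite{AAKMR} rule out, under a complexity assumption, succinct value functions for factored Markov decision processes. Grohs and Voigtlaender \cite{GV} prove sampling lower bounds on neural network approximation spaces. These results do not cover a model in which the dynamics are fixed, the only action is to stop, and the reward is symmetric and concave.

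\noindent\textbf{Contributions.} We study $N$ independent standard Brownian motions on the time interval $[0,1]$, started in $[0,1]$. The reward is a concave function $G$ of the terminal empirical measure, Lipschitz for the Wasserstein distance. We write $s=1$ for this class, and $s=2$ when $G$ also has a Lipschitz derivative. The mean-field relaxation is computable at polynomial cost and has error $O(N^{-s/2})$ (Theorem~\ref{thm:upper}, which uses standard arguments). Our contribution is to show that this is essentially the best possible.

\begin{itemize}
\item \textbf{An Unconditional Barrier:} To reach the accuracy $N^{-s/2}/\lambda$ on the whole class, for large $N$ and $\lambda$, an algorithm needs $\exp(c\min\{e^{\lambda^c},N^{1/6}\})$ evaluations of $G$ and of its derivative (Theorem~\ref{thm:query}). Polynomially many evaluations thus gain at most a power of $\log\log N$ over the mean-field rate. This applies in particular to the algorithms of \cite{LT}.
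\item \textbf{The Limit of Network Expressivity:} For each $s$ there is one explicit reward, independent of $N$, whose value functions are approximated within $N^{-s/2-\delta}$ in $L^1([0,1]^N)$ by ReLU networks of polynomial size if and only if $\PSPACE\subset\Ppoly$. Here $\delta>0$ and the depth are arbitrary, and the size includes the logarithm of the largest weight (Theorem~\ref{thm:pspace}).
\item \textbf{Pairwise Interactions:} For $s=2$, this reward is a concave quadratic function of the measure. The relaxation is then a convex quadratic program, whereas improving its $1/N$ error by any power of $N$ is $\PSPACE$-hard under randomized reductions.
\end{itemize}

The mechanism is the following. A group of particles carries a fluctuation $Z$, which is a martingale, and a clock $\theta=\langle Z\rangle$, which the planner can halt. Both can be read from the terminal empirical measure. The function $e^{\kappa z-\kappa^2\theta/2}+e^{-\kappa z-\kappa^2\theta/2}$ is strictly convex in $(\theta,z)$, and its expectation is the same for all strategies. Subtracting a large multiple of it makes a smooth reward concave without changing the optimization problem. Concavity therefore gives no help below the scale of the fluctuations.

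Our lower bounds are worst-case statements about the reward. The hard rewards involve many linear statistics of the empirical measure, with Lipschitz test functions. We do not settle the case of a utility of a single basket, and we do not claim that the exponent $1/6$ is sharp.

The paper is organized as follows. Section~\ref{sec:setting} introduces the problem and its relaxation, and Section~\ref{sec:main} states the main results. Section~\ref{sec:encoding} shows how stopped Brownian motions simulate a game against nature. Section~\ref{sec:proofs} applies this construction to the lower bounds. Appendix~\ref{sec:appendix} contains three technical lemmas.

\medskip
\noindent\textbf{Notation.} We write $[n]:=\{1,\dots,n\}$. The set $\cP$ of probability measures on $\R$ with a first moment is equipped with the $1$-Wasserstein distance $\cW$. We set $\langle\phi,\mu\rangle:=\int\phi\,d\mu$ and $m(\bx):=\frac1N\sum_k\delta_{x_k}$. The norm of $L^2(\P)$ is $\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants which may change from line to line. For complexity classes we refer to \cite{AB}.

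\section{The general setting}\label{sec:setting}

\subsection{The original problem}

Let $W^1,\dots,W^N$ be independent standard Brownian motions. The filtration $(\cF_t)$ is the usual augmentation of the one generated by them and by an independent uniform variable known at time $0$. This variable allows randomization and does not affect the values below. A \emph{strategy} is an $N$-tuple $\btau$ of $[0,1]$-valued stopping times. For $\bx\in[0,1]^N$ and $G:\cP\to\R$, we set
\begin{equation}\label{eq:value}
V^N_G(\bx):=\sup_{\btau}\E\big[G(m(\bX_1))\big],\qquad X^k_t:=x_k+W^k_{t\wedge\tau_k}.
\end{equation}
This is the problem of \cite[Section 4]{LT} with unit volatility and without drift, common noise or stopping rewards.

For $s\in\{1,2\}$, let $\cG_s$ be the set of $G:\cP\to\R$ with $|G(\delta_0)|\le1$ such that, for each $\mu\in\cP$, there is a $1$-Lipschitz function $\phi_\mu$ with $\phi_\mu(0)=0$ and
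\begin{equation}\label{eq:class}
0\le G(\mu)+\langle\phi_\mu,\nu-\mu\rangle-G(\nu)\le2\,\cW(\mu,\nu)^s\quad\text{for all }\nu\in\cP.
\end{equation}
The first inequality implies that $G$ is concave and $1$-Lipschitz. For $s=1$ it also implies the second one, so that $\cG_2\subset\cG_1$. Up to normalization, these classes contain the linear rewards $\langle\phi,\mu\rangle$ with $\phi$ Lipschitz, and the concave utilities of the average position with two bounded derivatives. Note that $V^N_G$ is $1$-Lipschitz for the supremum norm.

As in \cite{LT}, let $V^{N,p}_G$ be the value when the stopping times are restricted to the grid $\{0,1/p,\dots,1\}$. Let $\tilde V^{N,p}_G$ be the value when, in addition, at most one particle is stopped at each date before $1$.

\begin{proposition}\label{prop:grid}
For $G\in\cG_1$, we have $0\le V^N_G-V^{N,p}_G\le p^{-1/2}$ and $0\le V^N_G-\tilde V^{N,p}_G\le(N/p)^{1/2}$.
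\end{proposition}
\begin{proof}
Delaying every stopping time by at most $h$ changes the expected reward by at most $\sqrt h$, since $G$ is $1$-Lipschitz. For the first bound, delay $\tau_k$ to the next grid date. For the second, delay it to the next date $i/p$ with $i\equiv k\pmod N$, or to $1$ if there is none.
\end{proof}

\subsection{The relaxed problem}

Let $\Pi$ be the kernel of the random walk whose step is $p^{-2}$ times a sum of $p^3$ independent signs. This step has variance $1/p$. Started in $p^{-2}\mathbb Z\cap[0,1]$, the walk stays for $p$ steps in
$$\Lambda_p:=p^{-2}\mathbb Z\cap[-p^2,p^2+1].$$
The \emph{lattice problem} is \eqref{eq:value} with the Brownian motions replaced by $N$ such walks, and with each $x_k$ rounded down to $\Lambda_p$. We denote its value by $\hat V^{N,p}_G(\bx)$.

A normalized sum of $q$ independent signs is within $Cq^{-1/2}$ of the standard Gaussian law for $\cW$, see \cite{Gold}. By the quantile coupling, each step can therefore be realized as a function of the corresponding Brownian increment, with an $L^1$ error at most $Cp^{-2}$. With Proposition~\ref{prop:grid}, this gives
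\begin{equation}\label{eq:lattice}
|V^N_G-\hat V^{N,p}_G|\le Cp^{-1/2}.
\end{equation}

Let $\mu_{\bx}$ be the empirical measure of the rounded initial positions. The terminal laws that a continuum of particles can reach form the polytope
$$\cK(\bx):=\Big\{\mu_{\bx}+\sum_{i=0}^{p-1}(a_i\Pi-a_i)\ :\ 0\le a_i\le a_{i-1}\Pi\ \text{ for }0\le i<p\Big\},$$
where $a_{-1}\Pi:=\mu_{\bx}$. The measure $a_i$ is the mass that continues after date $i$. This is a discrete version of the relaxed formulation in \cite{BDT}. The next estimate follows the usual randomization argument for aggregative problems, see e.g.\ \cite{BLOPW}.

\begin{proposition}\label{prop:relax}
Let $G\in\cG_s$ and $p=N^2$. Then $|V^N_G(\bx)-\max_{\cK(\bx)}G|\le CN^{-s/2}$ for all $\bx\in[0,1]^N$.
\end{proposition}
\begin{proof}
By \eqref{eq:lattice}, we may work with the lattice problem. For any strategy, the mean of the terminal empirical measure $m$ lies in $\cK(\bx)$. Jensen's inequality gives $\hat V^{N,p}_G(\bx)\le\max_{\cK(\bx)}G$.

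Conversely, let $\nu\in\cK(\bx)$ be given by $(a_i)$. Let each particle that is alive at $y$ on date $i$ continue with probability $a_i(y)/(a_{i-1}\Pi)(y)$, independently of the others. Then $\E[m]=\nu$, and the terminal positions $\xi_k$ are independent. By Doob's inequality, $\E[\xi_k^4]\le C$. Writing $\cW$ as the $L^1$ distance between distribution functions, we obtain
$$\|\cW(m,\nu)\|_2\le N^{-1/2}\int_\R\max_k\big(\P(\xi_k\le y)\,\P(\xi_k>y)\big)^{1/2}dy\le CN^{-1/2}.$$
By \eqref{eq:class}, $\E[G(m)]\ge G(\nu)-2\,\E[\cW(m,\nu)^s]\ge G(\nu)-CN^{-s/2}$.
\end{proof}

\section{Main results}\label{sec:main}

We use the following conventions. A \emph{query} to $G$ is a finitely supported measure $\mu$, and its answer is the pair $(G(\mu),\phi_\mu)$. We call $G$ \emph{computable} if, for every rational measure $\mu$ on $\Lambda_p$, the number $G(\mu)$ and the values of $\phi_\mu$ on $\Lambda_p$ can be computed within $\e$ in time polynomial in $p$, $1/\e$ and the bit length of $\mu$. A \emph{network} is a feedforward ReLU network of any depth. Its \emph{size} is its number of neurons plus $\log_2(2+B)$, where $B$ is the largest absolute value of a weight or a bias.

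\subsection{The mean-field algorithm}

\begin{theorem}\label{thm:upper}
Let $s\in\{1,2\}$. There is a deterministic algorithm which, for all $G\in\cG_s$ and $\bx\in[0,1]^N$, returns $V^N_G(\bx)$ within $CN^{-s/2}$ after $N^{O(1)}$ queries. If $G$ is computable, it runs in polynomial time, and networks of polynomial size approximate $V^N_G$ within $CN^{-s/2}$ uniformly on $[0,1]^N$.
\end{theorem}
\begin{proof}
Take $p=N^2$, and maximize $G$ over $\cK(\bx)\subset\R^{\Lambda_p}$ by projected supergradient ascent \cite{NY}. The diameter of $\cK(\bx)$ is at most $\sqrt2$, and the supergradients have Euclidean norm $N^{O(1)}$. Hence $N^{O(1)}$ steps reach the accuracy $1/N$, even if each step is subject to a small enough inverse polynomial error. Each projection is a convex quadratic program with rational data, which is solvable in polynomial time \cite{KTK}. We conclude by Proposition~\ref{prop:relax} and Lemma~\ref{lem:network}.
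\end{proof}

\subsection{The lower bounds}

The first lower bound counts only queries. They may be chosen adaptively, and no limit is placed on computation.

\begin{theorem}\label{thm:query}
There are absolute constants $c,N_0,\lambda_0>0$ with the following property. Let $s\in\{1,2\}$, $N\ge N_0$ and $\lambda\ge\lambda_0$, and let $\bx$ be uniform on $[0,1]^N$. Suppose that, for every $G\in\cG_s$, a randomized algorithm receives $\bx$, makes at most $Q$ queries, and returns $V^N_G(\bx)$ within $N^{-s/2}/\lambda$ with probability at least $2/3$. Then
$$Q\ge\exp\big(c\min\{e^{\lambda^c},N^{1/6}\}\big).$$
\end{theorem}

The second lower bound concerns one reward, which is completely known.

\begin{theorem}\label{thm:pspace}
For each $s\in\{1,2\}$ there is a computable $G\in\cG_s$ such that the following holds for every $\delta>0$.\\
${\rm(i)}$ There are networks $\Phi_N$ of size polynomial in $N$ with
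$$\int_{[0,1]^N}\big|\Phi_N(\bx)-V^N_G(\bx)\big|\,d\bx\le N^{-s/2-\delta}\quad\text{for all large }N$$
if and only if $\PSPACE\subset\Ppoly$.\\
${\rm(ii)}$ There is a randomized polynomial-time algorithm, reading binary digits of a uniform $\bx\in[0,1]^N$, whose mean absolute error is at most $N^{-s/2-\delta}$ for all large $N$, if and only if $\PSPACE=\BPP$.\\
Moreover, for $s=2$ one can take
\begin{equation}\label{eq:pair}
G(\mu)=\int\phi(y)\,\mu(dy)-\iint\kappa(y,y')\,\mu(dy)\mu(dy'),
\end{equation}
where $\phi$ is Lipschitz and $\kappa$ is a bounded, Lipschitz, positive semidefinite kernel.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. By Lemma~\ref{lem:network}, the payoffs $\bx\mapsto G(m(\bx))$ in Theorem~\ref{thm:pspace} do admit networks of polynomial size on $[0,1]^N$ at every polynomial accuracy. The difficulty is thus created by the optimization over $N$ stopping times.

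\begin{corollary}\label{cor:DBMS}
There are absolute constants $c,C>0$ such that the following holds for $s\in\{1,2\}$ and $N$ large. Consider Algorithm 1 or Algorithm 2 of \cite{LT} with $M$ samples per date, and with any time grid, sampling law and hypothesis space chosen independently of $G$. Suppose that, for every $G\in\cG_s$, its output is within $N^{-s/2}(\log N)^{-C}$ of $V^N_G$ in $L^1([0,1]^N)$ with probability at least $3/4$. Then $M\ge\exp(cN^{1/6})$. The same holds if $V^N_G$ is replaced by $V^{N,p}_G$ or $\tilde V^{N,p}_G$ with $p\ge N^4$.
\end{corollary}
\begin{proof}
These algorithms evaluate the terminal reward only at the $M$ points of their first regression. By Markov's inequality, their error at a uniform point is at most twelve times the stated accuracy with probability at least $2/3$. Apply Theorem~\ref{thm:query}, together with Proposition~\ref{prop:grid} for the last claim.
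\end{proof}

\begin{remark}
The barrier also applies to stopping rules. Suppose that a rule makes at most $Q$ queries per run and is $\e$-optimal for all $G\in\cG_s$ and all $\bx$. Its reward has variance at most $1$, so $\lceil3\e^{-2}\rceil$ simulations give $V^N_G(\bx)$ within $2\e$ with probability $2/3$. For $\e=N^{-s/2}(\log N)^{-C}$ and large $N$, Theorem~\ref{thm:query} again forces $Q\ge\exp(cN^{1/6})$.
\end{remark}

\section{Encoding games with stopped Brownian motions}\label{sec:encoding}

In this section $\bx$ is deterministic unless stated otherwise.

\subsection{Registers}

A \emph{register} of width $\ell$ is an interval $J=[y_0-2\ell,y_0+2\ell]\subset[0,1]$. Its \emph{walls} are the five points $y_0+i\ell$, $|i|\le2$, and its \emph{cells} are the four open intervals between them. Let $f$ be the continuous function that vanishes outside $J$, is affine on each cell, and takes the values $0,-1,0,1,0$ at the walls. We also set
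$$\varphi(y):=\ell^{-1}\sum_{w\text{ wall of }J}|y-w|.$$
We consider countable families of registers $(J_a)$ with disjoint interiors, and we index all associated objects by $a$. Let $\zeta_k$ be the exit time of $x_k+W^k$ from the cell containing $x_k$, with $\zeta_k:=0$ if there is no such cell. A strategy is \emph{confined} if $\tau_k\le\zeta_k$ for all $k$. A linear term in the reward is enough to impose confinement exactly.

\begin{lemma}\label{lem:walls}
Let $L_a\ge0$ satisfy $\sum_aL_a/\ell_a<\infty$, and let $\Gamma:\cP\to\R$ satisfy
\begin{equation}\label{eq:La}
|\Gamma(\mu)-\Gamma(\nu)|\le\sum_aL_a\big(|\langle f_a,\mu-\nu\rangle|+|\langle f_a^2,\mu-\nu\rangle|\big).
\end{equation}
Set $\bar\varphi:=3\sum_aL_a\varphi_a$ and $G:=\Gamma-\langle\bar\varphi,\cdot\rangle$. Then
$$V^N_G(\bx)=\sup_{\btau\text{ confined}}\E\big[\Gamma(m(\bX_1))\big]-\langle\bar\varphi,m(\bx)\rangle.$$
\end{lemma}
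\begin{proof}
Put $p_a(y'):=\ell_a^{-1}\sum_w\operatorname{sgn}(y'-w)$, where $w$ runs over the walls of $J_a$ and $\operatorname{sgn}0:=0$. If $y'$ lies in no cell, then for all $y$,
$$\varphi_a(y)-\varphi_a(y')-p_a(y')(y-y')\ge|f_a(y)-f_a(y')|.$$
Indeed, each wall contributes a nonnegative amount to the left-hand side. If $y'$ is a wall of $J_a$, this wall contributes $|y-y'|/\ell_a$. If $y'$ is to the left of $J_a$, the leftmost wall $w$ contributes $2(y-w)^+/\ell_a\ge|f_a(y)|$. The remaining case is symmetric.

Given $\btau$, apply this with $y=x_k+W^k_{\tau_k}$ and $y'=x_k+W^k_{\tau_k\wedge\zeta_k}$. Either $y=y'$, or $y'$ lies in no cell. The term $p_a(y')(y-y')$ has mean zero, and $|f_a^2(y)-f_a^2(y')|\le2|f_a(y)-f_a(y')|$. By \eqref{eq:La}, replacing each $\tau_k$ with $\tau_k\wedge\zeta_k$ does not decrease the expected reward. Finally, $\bar\varphi$ is affine on every cell, so $\E[\bar\varphi(X^k_1)]=\bar\varphi(x_k)$ for confined strategies.
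\end{proof}

From now on all strategies are confined. To \emph{stop a register at time $T$} means to set $\tau_k=T\wedge\zeta_k\wedge1$ for all $x_k\in J$. The \emph{reading} of a register is the pair $y(\mu):=(\vartheta(\mu),z(\mu))$, where
$$\vartheta(\mu):=\frac3{2\ell}\langle f^2,\mu\rangle-2,\qquad z(\mu):=\Big(\frac{3N}{2\ell}\Big)^{1/2}\langle f,\mu\rangle.$$
We define the fluctuation, the clock and the free clock of the register by
$$Z(t):=z(m(\bX_t)),\qquad\theta(t):=\frac3{2\ell^3N}\sum_{k:\,x_k\in J}t\wedge\tau_k,\qquad\bar\theta(t):=\frac3{2\ell^3N}\sum_{k:\,x_k\in J}t\wedge\zeta_k.$$
The terminal reading is $Y:=y(m(\bX_1))=(\hat\theta,Z(1))$.

Since $|f'|=1/\ell$ on the cells, $Z$ is a continuous martingale with $\langle Z\rangle=\theta$. The martingales of distinct registers are orthogonal, and both $\theta$ and $\bar\theta-\theta$ are nondecreasing. We shall use the representation $Z(t)=Z(0)+B_{\theta(t)}$, where $B$ is a Brownian motion \cite[Chapter V]{RY}. It implies
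\begin{equation}\label{eq:tail}
\P\Big(\sup_{t\le1}|Z(t)-Z(0)|\ge r,\ \theta(1)\le v\Big)\le2e^{-r^2/(2v)}.
\end{equation}

Let $\zeta$ be the exit time from $(0,1)$ of a Brownian motion with a uniform starting point, and set $\Theta(r):=6\,\E[r\wedge\zeta]$. Since $\E[\zeta]=1/6$, the function $\Theta$ is an increasing bijection from $[0,\infty]$ onto $[0,1]$, and
\begin{equation}\label{eq:Theta}
\Theta(r)\le6r,\qquad1-\Theta(r)\le C/r.
\end{equation}
We call $\bx$ \emph{balanced} for the register if
$$|\vartheta(m(\bx))|\le\ell\quad\text{and}\quad\Big\|\sup_{t\le1}\big|\bar\theta(t)-\Theta(t/\ell^2)\big|\Big\|_2\le\ell.$$
Thus a register of width $\ell$ runs on the time scale $\ell^2$. The next lemma says that its clock can be read by the reward and set by the planner.

\begin{lemma}\label{lem:clock}
Assume that $N\ell^5\ge1$ and that $\bx$ is balanced.\\
${\rm(i)}$ For every confined strategy, $\|\hat\theta-\theta(1)\|_2\le2\ell$.\\
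${\rm(ii)}$ Let $t\le1$, and let $\theta^*$ be $\cF_t$-measurable with values in $[\Theta(t/\ell^2),1]$. Stopping the register at time $\ell^2\Theta^{-1}(\theta^*)$ gives $\|\hat\theta-\theta^*\|_2\le C\ell$.
\end{lemma}
\begin{proof}
By Itô's formula,
$$\hat\theta-\theta(1)=\vartheta(m(\bx))+\frac3{\ell N}\sum_k\int_0^1f(X^k_t)\,df(X^k_t).$$
The last term has second moment at most $6\,\E[\theta(1)]/(\ell N)\le12\ell^4$. As $\ell\le1/4$, this proves (i). In (ii), $T:=\ell^2\Theta^{-1}(\theta^*)\ge t$ is a stopping time and $\theta(1)=\bar\theta(T\wedge1)$. Moreover $|\Theta((T\wedge1)/\ell^2)-\theta^*|\le C\ell^2$ by \eqref{eq:Theta}. The claim follows from (i) and from the definition of a balanced point.
\end{proof}

\subsection{A strictly convex martingale}

Let $n$ be a large integer, and let $\alpha\ge n^{C_0}$ be an integer. We use $n$ \emph{main registers} of width $\ell=\alpha^{-2}$, indexed by $a\in[n]$. Further registers of width at most $1/n$ will be added later. We assume that $N\ell_a^5\ge1$ for all of them, and we set
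$$\e:=n^{-3},\qquad\eta:=n^{-10},\qquad\cB:=[-2,2]\times[-n,n].$$
A quantity is \emph{negligible} if it is bounded by $n^{C}(\alpha^{-1}+e^{-n})$, with $C$ independent of $C_0$. Only finitely many such estimates occur. We fix the absolute constant $C_0$ so large that all of them are at most $n^{-3}$ for large $n$.

We call $\bx$ \emph{regular} if it is balanced for all these registers and
$$2\e\le|z_a(m(\bx))|\le n/4\quad\text{for all }a\in[n].$$
By Lemma~\ref{lem:regular} and the bound $\sum_a\ell_a\le1$,
\begin{equation}\label{eq:regular}
\text{a uniform }\bx\in[0,1]^N\text{ is regular with probability at least }1-C/n.
\end{equation}

Let $\mathrm E$ be the $C^1$ convex function that equals $e^r$ on $[-1,1]$ and is affine on both sides of this interval. Define
$$H(\theta,z):=\mathrm E\Big(\frac z{2n}-\frac\theta{8n^2}\Big)+\mathrm E\Big(-\frac z{2n}-\frac\theta{8n^2}\Big).$$
This function is convex and even in $z$, and both $H$ and $\nabla H$ are $C$-Lipschitz.

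\begin{lemma}\label{lem:H}
${\rm(i)}$ Let $I\subset[n]$, and let $\psi$ be a $C^2$ function of $(y_a)_{a\in I}$, supported in $\cB^I$, whose Hessian has norm at most $P$. Then $\psi-K\sum_{a\in I}H(y_a)$ is concave for all $K\ge100n^4P$.\\
${\rm(ii)}$ Let $\bx$ be regular and $a\in[n]$. Then $\|\operatorname{dist}(Y_a,\cB)\|_2$ and $\E[H(Y_a)]-H(0,Z_a(0))$ are negligible, uniformly over confined strategies.
\end{lemma}
\begin{proof}
(i) On $\cB$, both arguments of $\mathrm E$ lie in $[-3/4,3/4]$. Hence $H$ is smooth near $\cB$, and on $\cB$ we have
$$\nabla^2H\ge e^{-1}\operatorname{diag}\Big(\frac1{32n^4},\frac1{2n^2}\Big)\ge\frac1{100n^4}\,\mathrm{Id}.$$
Outside $\cB^I$, the function $\psi$ vanishes and $H$ is convex.

(ii) Let $\rho$ be the first time at which $|Z_a|=n$ or $\theta_a=2$, capped at $1$. By \eqref{eq:tail} and regularity, $\P(\rho<1)\le\ell^2+2e^{-9n^2/64}$. Moreover,
$$\|Z_a(1)-Z_a(\rho)\|_2^2=\E[\theta_a(1)-\theta_a(\rho)]\le\|\theta_a(1)-\theta_a(\rho)\|_2\le\|\bar\theta_a(1)\1_{\rho<1}\|_2\le\P(\rho<1)^{1/2}+\ell.$$
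With Lemma~\ref{lem:clock}, this shows that $Y_a$ is at a negligible $L^2$ distance from $(\theta_a(\rho),Z_a(\rho))\in\cB$. Up to time $\rho$, the process $H(\theta_a,Z_a)$ is a sum of two bounded exponential martingales. We conclude by optional stopping and by the Lipschitz continuity of $H$.
\end{proof}

\begin{remark}
Subtracting a martingale from the payoff is the basis of duality for optimal stopping \cite{Rogers}. Making an objective concave by a term that is constant on the feasible set goes back to Hammer and Rubin \cite{HR} in $0$--$1$ programming. Lemma~\ref{lem:H} combines the two ideas.
\end{remark}

\subsection{Games against nature}

Following Papadimitriou \cite{Pap}, we consider games in which signs $b_1,\dots,b_n$ are determined one after the other. Each index is an \emph{input}, a \emph{coin} or a \emph{move}. An input has a prescribed value $u_a$, a coin is uniformly random, and a move is chosen by the player. A \emph{policy} gives each move as a function of the earlier signs.

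Let $R:\{\pm1\}^n\to[0,1]$ be a payoff. Set $R_n:=R$, and obtain $R_{a-1}(b_1,\dots,b_{a-1})$ from $R_a$ by substituting $u_a$ for $b_a$, averaging over $b_a$, or maximizing over $b_a$, according to the type of $a$. The value of the game is $\val(R):=R_0$. We always take for $u_a=u_a(\bx)$ the sign of $z_a(m(\bx))$.

The sign $b_a$ is stored in the main register $a$. Put $\sigma_a:=a/(2n)$. For $r\in\{1,2\}$, let $A^\pm_a(r)$ be the set of pairs $(\theta,z)$ such that $|z|\le rn/2$ and
$$\begin{array}{ll}
|\theta|\le r\eta\ \text{ and }\ \pm z\ge2\e/r,&\text{if $a$ is an input,}\\[2pt]
|\theta-\sigma_a|\le r\eta\ \text{ and }\ \pm\sin(nz)\ge2\e/r,&\text{if $a$ is a coin,}\\[2pt]
|\theta-1|\le r\eta\ \text{ for the sign }+,\quad|\theta-\sigma_a|\le r\eta\ \text{ for the sign }-,\qquad&\text{if $a$ is a move.}
\end{array}$$
For $b\in\{\pm1\}^n$, let $A_b(r):=\prod_aA_a^{b_a}(r)$. The sets $A_b(2)$ are disjoint subsets of $\cB^n$.

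We fix $C^2$ functions $\chi_a^\pm:\R^2\to[0,1]$ that equal $1$ on $A^\pm_a(1)$ and vanish outside $A^\pm_a(2)$. We build them as products of a fixed piecewise polynomial step function applied to affine functions of $\theta$, $z$ and $\sin(nz)$. They are then computable in polynomial time, and their first two derivatives are bounded by $n^{O(1)}$.

Finally, we write $Y:=(Y_a)_{a\in[n]}$ and introduce the dates
$$t_a:=\ell^2\,\Theta^{-1}\Big(\sigma_a+\frac1{4n}\Big)\quad(0\le a\le n),\qquad t^*:=\frac1{12\alpha^2}.$$
For large $n$, \eqref{eq:Theta} gives $\ell^2/(24n)\le t_0<\dots<t_n<t^*$ and $1-\Theta(t^*/\ell^2)\le C\alpha^{-2}$.

\begin{proposition}\label{prop:game}
Let $\bx$ be regular.\\
${\rm(i)}$ For every confined strategy and every $\cF_{t_0}$-measurable payoff $R$,
$$\E\Big[\sum_bR(b)\,\1_{Y\in A_b(2)}\Big]\le\E[\val(R)]+C/n.$$
${\rm(ii)}$ For every policy, one can stop the main registers by time $t^*$ in such a way that, with probability at least $1-Cn^{-2}$, we have $Y\in A_b(1)$ for some $b$ which agrees with the inputs and follows the policy.
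\end{proposition}
\begin{proof}
Let $\Omega_0$ be the event on which, for all $a\in[n]$,
$$\sup_{t\le1}|\bar\theta_a(t)-\Theta(t/\ell^2)|\le\eta/3\quad\text{and}\quad|\hat\theta_a-\theta_a(1)|\le\eta/3.$$
By Lemma~\ref{lem:clock}, $\P(\Omega_0^c)$ is negligible for every confined strategy. We first prove (i), and we write $\Omega_b:=\Omega_0\cap\{Y\in A_b(2)\}$.

\emph{Step 1: moves have deadlines.} For a move $a$, let $\beta_a:=1$ if $\theta_a(t_a)>\sigma_a+\frac1{8n}$, and $\beta_a:=-1$ otherwise. This variable is $\cF_{t_a}$-measurable, and $\beta_a=b_a$ on $\Omega_b$. Indeed, if $b_a=-1$, then $\theta_a(t_a)\le\theta_a(1)\le\sigma_a+3\eta$. If $b_a=1$, then the monotonicity of $\bar\theta_a-\theta_a$ gives
$$\theta_a(t_a)\ge\theta_a(1)-\bar\theta_a(1)+\bar\theta_a(t_a)\ge\sigma_a+\frac1{4n}-4\eta.$$

\emph{Step 2: inputs cannot be changed.} For an input $a$, on $\Omega_b$ we have $\theta_a(1)\le3\eta$ and $b_aZ_a(1)\ge\e$. By \eqref{eq:tail}, outside one event of negligible probability, this forces $b_a=u_a$ for all inputs.

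\emph{Step 3: coins cannot be predicted.} For $r>0$, let
$$h(r,z):=\P\big(\sin(n(z+B_r))>0\big)=\frac12+\frac2\pi\sum_{j\ge1\text{ odd}}\frac{e^{-j^2n^2r/2}}j\sin(jnz).$$
For a coin $a$, let $\rho_a:=\inf\{t:\theta_a(t)\ge\sigma_a+3\eta\}$ and
$$M_a(t):=h\big(\sigma_a+4\eta-\theta_a(t\wedge\rho_a),\,Z_a(t\wedge\rho_a)\big).$$
Since $h$ solves the heat equation, the $M_a$ are orthogonal continuous martingales with values in $[0,1]$. On $\Omega_0$, the first argument of $h$ is at least $1/(4n)$ at time $t_{a-1}$. Hence
\begin{equation}\label{eq:fair}
\E\big|M_a(t_{a-1})-\tfrac12\big|\le Ce^{-n/8}+\P(\Omega_0^c)\le Cn^{-2}.
\end{equation}
On $\Omega_b$, the level $\sigma_a+3\eta$ is not reached, the first argument of $h$ is at most $7\eta$ at time $1$, and $b_a\sin(nZ_a(1))\ge\e$. By Chebyshev's inequality,
\begin{equation}\label{eq:read}
|M_a(1)-\1_{b_a=1}|\le7\eta n^2/\e^2=7n^{-2}\quad\text{on }\Omega_b.
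\end{equation}

\emph{Step 4: conclusion.} Let $P_a(t)$ be the average of $R_a(b_1,\dots,b_a)$ when each input $i$ equals $u_i$, each move $i$ equals $\beta_i$, and each coin $i$ equals $1$ with probability $M_i(t)$, independently. This is a multi-affine polynomial in $(M_i(t))_{i\le a}$. Its coefficients are $\cF_{t_a}$-measurable, and even $\cF_{t_{a-1}}$-measurable if $a$ is a coin. By orthogonality, $P_a$ is a martingale on $[t_a,1]$, and on $[t_{a-1},1]$ if $a$ is a coin.

If $a$ is a move or an input, then $P_a\le P_{a-1}$, so that $\E[P_a(1)]\le\E[P_{a-1}(1)]$. If $a$ is a coin, then
$$\E[P_a(1)]=\E[P_a(t_{a-1})]\le\E[P_{a-1}(t_{a-1})]+\E\big|M_a(t_{a-1})-\tfrac12\big|\le\E[P_{a-1}(1)]+Cn^{-2}$$
by \eqref{eq:fair}. As $P_0=\val(R)$, we obtain $\E[P_n(1)]\le\E[\val(R)]+C/n$. By Steps 1 and 2 and by \eqref{eq:read}, we have $P_n(1)\ge R(b)-7/n$ on $\Omega_b$, outside the exceptional event of Step 2. Since $P_n\ge0$, this proves (i).

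To prove (ii), stop the input registers at time $0$. Stop a coin register $a$ when $\bar\theta_a$ reaches $\sigma_a$, or at $t_a$ if this comes first, and let $b_a$ be the sign of $\sin(nZ_a(1))$. For a move $a$, the earlier signs are known at the time $\ell^2\Theta^{-1}(\sigma_a)>t_{a-1}$. Stop the register at that time if the policy prescribes $-1$, and at $t^*$ otherwise.

On $\Omega_0$, each $\hat\theta_a$ is within $\eta$ of its target. By \eqref{eq:tail}, all $|Z_a(1)|$ are at most $n/2$ outside an event of negligible probability. The condition on the inputs holds by regularity. For a coin, we have $Z_a(1)=Z_a(0)+B_{\sigma_a}$ on $\Omega_0$. The Gaussian variable $n(Z_a(0)+B_{\sigma_a})$ has variance at least $1$, so its sine lies in $(-2\e,2\e)$ with probability at most $C\e$. A union bound completes the proof.
\end{proof}

\section{Application to the lower bounds}\label{sec:proofs}

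\subsection{Proof of Theorem~\ref{thm:query}}

The planner first writes a vector of $D=2^{n-1}$ numbers in fast registers. The main registers then inspect one random entry, as in a probabilistically checkable proof \cite{AB}, and pay its absolute value. This creates exponentially many optimal vectors, and we hide a small bonus at one of them.

Take $\alpha=n^{C_0}$ and assume that $2^n\le N^{1/6}$. The indices $1,\dots,n-1$ are coins and the index $n$ is a move. Place the main registers in $[0,1/2]$. Fill $[1/2,1]$ with $D$ \emph{memory registers} of width $1/(8D)$, indexed by $\omega\in\{\pm1\}^{n-1}$. For large $n$, the assumptions of Section~\ref{sec:encoding} hold. Set
$$v_\omega(\mu):=2\vartheta_\omega(\mu)-1,\qquad|v|_D^2:=D^{-1}\sum_\omega v_\omega^2.$$

\emph{Step 1: the rewards.} Write $b=(\omega,b_n)$ and $\chi_b(y):=\prod_a\chi_a^{b_a}(y_a)$. Consider the $2^n+1$ functions
$$F_*(y,v):=\sum_b\chi_b(y),\qquad F_b(y,v):=b_nv_\omega+2-2\chi_b(y),$$
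and their soft minimum $\psi:=-n^{-2}\log\sum_ie^{-n^2F_i}$. It satisfies $\min_iF_i-1/n\le\psi\le\min_iF_i$. By Lemma~\ref{lem:H}, there is $K=n^{O(1)}$ such that every $F_i-K\sum_aH(y_a)$ is concave. The soft minimum of these functions is $\psi-K\sum_aH(y_a)$, which is therefore concave as well.

Let $q(r):=r^2$ for $r\le2$, and $q(r):=4r-4$ for $r\ge2$. For $w\in\{\pm1\}^D$, define
$$\Psi_0:=\psi-\frac{q(|v|_D)+5}6-K\sum_{a\in[n]}H(y_a),\qquad\Psi_w:=\Psi_0+\frac16\Big(\big(\tfrac14-|v-w|_D^2\big)^+\Big)^2.$$
On the ball $|v-w|_D\le1/2$, we have $q(|v|_D)=|v|_D^2$, and the Hessian of $(\frac14-|v-w|_D^2)^2$ is dominated by that of $|v|_D^2$. Hence $\Psi_0$ and all $\Psi_w$ are concave. These functions and their differentials are $n^{O(1)}$-Lipschitz for the supremum norm on $(y,v)$.

For $w\in\{\pm1\}^D\cup\{0\}$, put $\Gamma_w(\mu):=N^{-s/2}\Psi_w(y(\mu),v(\mu))$. Then \eqref{eq:La} holds with constants independent of $w$, namely $L_a=n^{O(1)}$ for the main registers and $L_\omega=n^{O(1)}DN^{-1/2}$ for the memory registers. The function $\bar\varphi$ and the derivative of $\Gamma_w$ at any $\mu$ thus have Lipschitz constants at most
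$$C\sum_aL_a/\ell_a+C\sum_\omega L_\omega/\ell_\omega\le n^{O(1)}\big(1+D^3N^{-1/2}\big)=n^{O(1)}.$$
The affine map $\mu\mapsto(y(\mu),v(\mu))$ is $n^{O(1)}\sqrt N$-Lipschitz from $\cW$ to the supremum norm. For $s=2$, the Taylor remainder of $\Gamma_w$ is therefore at most $n^{O(1)}\cW^2$. It follows that, for some absolute constant $C_1$,
$$G_w:=n^{-C_1}\big(\Gamma_w-\langle\bar\varphi,\cdot\rangle\big)\in\cG_s.$$

\emph{Step 2: the value without a bonus.} Let $\bx$ be regular, and put $\cH:=K\sum_aH(0,Z_a(0))$. Fix a confined strategy. Let $\hat v:=v(m(\bX_1))$, and let $\tilde v_\omega:=2\theta_\omega(t_0)-1$, which is $\cF_{t_0}$-measurable. We have
$$0\le\theta_\omega(1)-\theta_\omega(t_0)\le\bar\theta_\omega(1)-\bar\theta_\omega(t_0).$$
By Lemma~\ref{lem:clock}, regularity and \eqref{eq:Theta}, this gives $\|\hat v_\omega-\tilde v_\omega\|_2\le C/D+C/(D^2t_0)\le C/D$, since $1/t_0=n^{O(1)}$. Hence $\E[\max_\omega|\hat v_\omega-\tilde v_\omega|]\le CD^{-1/2}$. The functions $\Psi_w$ are $C$-Lipschitz in $v$ for the supremum norm, so we may replace $\hat v$ with $\tilde v$ at a cost $C/n$.

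Let $R(b):=\min\{(b_n\tilde v_\omega)^+,1\}$. For $y\in A_b(2)$, we have
$$\psi(y,\tilde v)\le F_*\le1\quad\text{and}\quad\psi(y,\tilde v)\le\tfrac23F_*+\tfrac13F_b=\tfrac23+\tfrac13b_n\tilde v_\omega.$$
Outside these sets, $\psi\le F_*=0$. Therefore
$$\psi(Y,\tilde v)\le\frac23+\frac13\sum_bR(b)\,\1_{Y\in A_b(2)}.$$
Moreover, $\val(R)\le D^{-1}\sum_\omega|\tilde v_\omega|\le|\tilde v|_D\le\frac12(q(|\tilde v|_D)+1)$. Proposition~\ref{prop:game}(i) and Lemma~\ref{lem:H}(ii) now give
\begin{equation}\label{eq:nobonus}
\E[\Psi_0(Y,\hat v)]\le-\cH+C/n.
\end{equation}

\emph{Step 3: the value with a bonus.} Let $w\in\{\pm1\}^D$. By Lemma~\ref{lem:clock}(ii) with $t=0$, we can stop the memory registers so that $\E[\max_\omega|\hat v_\omega-w_\omega|]\le CD^{-1/2}$. On the main registers, use Proposition~\ref{prop:game}(ii) with the policy $b_n=w_\omega$. If $Y\in A_b(1)$ and $b$ follows this policy, then $\min_iF_i(Y,w)=1$. In all cases, $\psi(Y,w)\ge-2$. Since $q(|w|_D)=1$, we obtain
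$$\E[\Psi_w(Y,\hat v)]\ge-\cH+\frac1{96}-C/n.$$
Together with \eqref{eq:nobonus} and Lemma~\ref{lem:walls}, this shows that, for large $n$ and regular $\bx$,
\begin{equation}\label{eq:gap}
V^N_{G_w}(\bx)-V^N_{G_0}(\bx)\ge\frac{n^{-C_1}N^{-s/2}}{100}.
\end{equation}

\emph{Step 4: counting the queries.} We finish with the classical hidden bump argument \cite{NY}. Let $n$ be the largest integer such that $n^{C_1+1}\le\lambda$ and $2^n\le N^{1/6}$. It is as large as needed if $N_0$ and $\lambda_0$ are large, and the gap in \eqref{eq:gap} then exceeds $2N^{-s/2}/\lambda$.

By Hoeffding's inequality and a greedy selection, $\{\pm1\}^D$ contains at least $e^{D/8}$ points whose mutual Hamming distances exceed $D/4$. The balls $|v-w|_D\le1/2$ around these points are disjoint. Each query therefore distinguishes $G_0$ from at most one of the corresponding $G_w$.

Draw $w$ uniformly among these points, and run the algorithm on $G_0$ and on $G_w$ with the same $\bx$ and the same random seed. By \eqref{eq:regular}, with probability at least $1/3-C/n\ge1/4$, the point $\bx$ is regular and both runs succeed. Their outputs then differ, so some query of the run on $G_0$ distinguishes $G_0$ from $G_w$. That run is independent of $w$, so this event has probability at most $Qe^{-D/8}$. Hence $Q\ge e^{D/8}/4$. Finally, the choice of $n$ gives $4D\ge\min\{2^{\lambda^{1/(C_1+1)}},N^{1/6}\}$, which proves the theorem. \qed

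\subsection{Concave and quadratic rewards for a given game}

We now consider a game whose payoff $R$ is the indicator of a Boolean formula in conjunctive normal form, with at most $n$ clauses. Each clause involves at most three distinct variables. For a variable $a$ of a clause $\gamma$, let $\gamma_a$ be the sign that makes its literal false. Define
$$\psi(y):=1-\sum_{a\in[n]}\big(1-\chi_a^+(y_a)-\chi_a^-(y_a)\big)-\sum_\gamma\prod_{a\in\gamma}\chi_a^{\gamma_a}(y_a).$$
Then $1-2n\le\psi\le1$, and $\psi=1$ on $A_b(1)$ whenever $R(b)=1$. We also have
\begin{equation}\label{eq:psi}
\psi\le\sum_bR(b)\,\1_{A_b(2)}.
\end{equation}
Indeed, outside the sets $A_b(2)$, one term of the first sum equals $1$. On $A_b(2)$ with $R(b)=0$, apply the inequality $\prod_a\chi_a\ge1-\sum_a(1-\chi_a)$ to a violated clause.

Write $\psi=1-n+\sum_r\psi_r$, where there are at most $2n$ terms and $\psi_r$ depends on a set $I_r$ of at most three registers. By Lemma~\ref{lem:H}, there is $K=n^{O(1)}$ such that all functions $\Psi_r:=\psi_r-K\sum_{a\in I_r}H(y_a)$ are concave. They are $P$-Lipschitz with $P=n^{O(1)}$. We set
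$$\Psi^{(1)}:=1-n+\sum_r\Psi_r,\qquad\cH(\bx):=K\sum_r\sum_{a\in I_r}H\big(0,z_a(m(\bx))\big).$$

Next we replace $\Psi^{(1)}$ by a quadratic function, using slow registers as slack variables. Let $l_{r,1},l_{r,2},\dots$ be the tangent affine functions of $\Psi_r$ at the points of a grid in $\cB^{I_r}$ with covering radius $1/(2Pn^2)$. There are $n^{O(1)}$ of them, because the dimension is at most six, and
\begin{equation}\label{eq:tangent}
\Psi_r\le\min_il_{r,i}\le\Psi_r+n^{-2}+2P\operatorname{dist}(\cdot,\cB^{I_r}).
\end{equation}
Choose $M=n^{O(1)}$ such that $|l_{r,i}|\le M/4$ on $\cB^{I_r}$. For each $r$, add \emph{auxiliary registers} of width $1/\alpha$: one indexed by $(r,0)$, and one indexed by $(r,i)$ for each tangent. In terms of their readings, define
$$T_r:=M\big(\vartheta_{r,0}-\tfrac34\big),\qquad S_{r,i}:=M(1-\vartheta_{r,i}),$$
$$Q_r:=T_r-n^2\sum_i\big(l_{r,i}(y)-T_r-S_{r,i}\big)^2,\qquad\Psi^{(2)}:=1-n+\sum_rQ_r.$$
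The function $\Psi^{(2)}$ is a concave quadratic polynomial in the readings. For $s\in\{1,2\}$, let $U_s(\bx)$ be the supremum, over confined strategies, of the expectation of $\Psi^{(s)}$ at the terminal readings.

\begin{proposition}\label{prop:block}
Let $N\ge\alpha^{10}$, let $\bx$ be regular, and let $s\in\{1,2\}$. Then $U_s(\bx)+\cH(\bx)\le\val(R)+C/n$. If $\val(R)=1$, then $U_s(\bx)+\cH(\bx)\ge1-C/n$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:H}(ii), $\E[\Psi^{(1)}(Y)]+\cH(\bx)-\E[\psi(Y)]$ is negligible. For $s=1$, the upper bound thus follows from \eqref{eq:psi} and Proposition~\ref{prop:game}(i). If $\val(R)=1$, some policy satisfies the formula for all values of the coins. The strategy of Proposition~\ref{prop:game}(ii) then gives $\E[\psi(Y)]\ge1-2n\cdot Cn^{-2}$.

Let $s=2$. Keeping a single square and maximizing over $T_r$ gives $Q_r\le l_{r,i}-S_{r,i}+n^{-2}$ for every $i$. Hence
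$$Q_r\le\min_il_{r,i}+\sum_iS_{r,i}^-+n^{-2}.$$
At the terminal readings, $\E[S_{r,i}^-]=M\,\E[(\hat\theta_{r,i}-1)^+]\le3M/\alpha$. By \eqref{eq:tangent} and Lemma~\ref{lem:H}(ii), we deduce that $U_2\le U_1+C/n$.

For the lower bound, use the same strategy as for $s=1$ on the main registers. Then $Y$ is $\cF_{t^*}$-measurable. Let $\bar Y$ be its projection onto $\cB^n$, and consider the targets
$$T_r^*:=\min_il_{r,i}(\bar Y),\qquad S_{r,i}^*:=l_{r,i}(\bar Y)-T_r^*.$$
They correspond to clock values in $[1/2,1]$. Since $\Theta(t^*\alpha^2)=\Theta(1/12)\le1/2$, Lemma~\ref{lem:clock}(ii) allows us to reach all of them with a negligible $L^2$ error. As $\|Y-\bar Y\|_2$ is negligible too, the squares in $Q_r$ have a negligible total expectation. Finally, $T_r^*\ge\Psi_r(\bar Y)$ by \eqref{eq:tangent}. The expectation of $\Psi^{(2)}$ is therefore at least $\E[\Psi^{(1)}(Y)]$ minus a negligible term.
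\end{proof}

\subsection{Proof of Theorem~\ref{thm:pspace}}

\emph{Step 1: the games.} Let $F_k:\{\pm1\}^{d_k}\to\{\pm1\}$ be the functions of Lemma~\ref{lem:hard}. We use Shamir's theorem \cite{Shamir}, see also \cite[Chapter 8]{AB}. It states that every language in $\PSPACE$ has a polynomial-time interactive proof with public coins, in which members are accepted with probability $1$ and nonmembers with probability at most $1/3$.

Apply it to the set where $F_k=1$. Append the gate values of the verifier's circuit as final moves, and express their consistency and the acceptance by clauses. This yields, in time polynomial in $k$, a game as in the previous subsection with $n_k=k^{O(1)}$ variables. Its first $d_k$ variables are the inputs $u$, and
$$\val(R)=1\ \text{ if }F_k(u)=1,\qquad\val(R)\le1/3\ \text{ if }F_k(u)=-1.$$
By adding unused moves, we may assume that $n_k$ exceeds $k^5$, the number of clauses, and any given absolute constant.

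\emph{Step 2: one reward for all $N$.} Enumerate the pairs $(k,j)$ of positive integers along diagonals, so that the rank $\iota$ of $(k,j)$ is at most $(k+j)^2$. Put $\alpha_{k,j}:=(n_k+j)^{C_0}$, and call $(k,j)$ a \emph{block} if $2^j\ge\alpha_{k,j}^{10}$. For each block, perform the preceding construction for the $k$-th game, with $\alpha=\alpha_{k,j}$ and with $2^j$ in place of $N$ in the readings. Its registers have total length $n_k^{O(1)}/\alpha_{k,j}$, with an exponent independent of $C_0$. For $C_0$ large, they fit in $[\frac1{\iota+1},\frac1\iota]$, where we place them, and $\sum_{k,j}\alpha_{k,j}^{-1}\le1$. Define
$$\Gamma_{k,j}(\mu):=\alpha_{k,j}^{-C_2}\,2^{-js/2}\,\Psi^{(s)}(\text{readings of }\mu).$$

Each reading is an affine function of $\langle f_a,\mu\rangle$ or $\langle f_a^2,\mu\rangle$, with coefficients at most $\alpha^{O(1)}2^{j/2}$. On the range of the readings, the gradient of $\Psi^{(1)}$ is at most $\alpha^{O(1)}$. The gradient of $\Psi^{(2)}$ is at most $\alpha^{O(1)}2^{j/2}$, and its Hessian is at most $\alpha^{O(1)}$. Thus \eqref{eq:La} holds for $\Gamma_{k,j}$ with $L_a=\alpha^{O(1)-C_2}$, and for $s=2$ the Taylor remainder is at most $\alpha^{O(1)-C_2}\cW^2$. Let $\bar\varphi_{k,j}$ be the corresponding function in Lemma~\ref{lem:walls}. For a large absolute constant $C_2$, we get $\alpha_{k,j}(\Gamma_{k,j}-\langle\bar\varphi_{k,j},\cdot\rangle)\in\cG_s$. Hence
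$$G:=\sum_{\text{blocks}}\Gamma_{k,j}-\langle\bar\varphi,\cdot\rangle\in\cG_s,\qquad\text{where }\bar\varphi:=\sum_{\text{blocks}}\bar\varphi_{k,j}.$$

The blocks with $k+j>B$ contribute at most $C/B$ times an element of $\cG_s$, and the other blocks can be evaluated in time polynomial in $B$ and in the length of the input. Therefore $G$ is computable. For $s=2$, it has the form $\langle\phi,\mu\rangle-\sum_i\langle g_i,\mu\rangle^2$. If $C_2$ is large, the supremum norms and the Lipschitz constants of the $g_i$ are square summable. This gives \eqref{eq:pair} with $\kappa(y,y')=\sum_ig_i(y)g_i(y')$.

\emph{Step 3: isolating one block.} Fix a block $(k,j)$, let $N=2^j$, and let $\bx$ be regular for the registers of this block. Obtain $\bx'$ by reflecting, about the center of the first input register, the coordinates that lie in this register. By symmetry, $\bx'$ is regular, $\cH(\bx')=\cH(\bx)$, and the inputs $u(\bx')$ and $u(\bx)$ differ exactly in their first sign. In particular, $F_k(u(\bx'))=-F_k(u(\bx))$.

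Apply Lemma~\ref{lem:walls} to the registers of all blocks. Under a confined strategy, each term $\Gamma_{k',j'}(m(\bX_1))$ depends only on the particles that start in the registers of its own block. The supremum of the sum is thus the sum of the suprema. These suprema are the same at $\bx$ and $\bx'$ for all blocks other than $(k,j)$. Consequently,
$$\Delta(\bx):=V^N_G(\bx)-V^N_G(\bx')+\langle\bar\varphi,m(\bx)-m(\bx')\rangle=\alpha_{k,j}^{-C_2}N^{-s/2}\big(U_s(\bx)-U_s(\bx')\big).$$
By Proposition~\ref{prop:block},
\begin{equation}\label{eq:sign}
F_k(u(\bx))\,\Delta(\bx)\ge\tfrac12\,\alpha_{k,j}^{-C_2}N^{-s/2}.
\end{equation}

\emph{Step 4: the reduction.} Suppose that we have an estimator as in (ii). Choose $j=\lceil A\log_2n_k\rceil$, where $A$ is a large constant depending on $\delta$. For large $k$, the pair $(k,j)$ is a block, $N=2^j$ is polynomial in $k$, and $\alpha_{k,j}^{C_2}N^{-\delta}\le1/n_k$.

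Given $u$, draw a uniform point of $[0,1]^N$, and reflect it in each input register $a$ where the sign of $z_a$ differs from $u_a$ (a zero counts as positive). Call the result $\bx$. If $u$ is uniform, the set of reflected registers is independent of the point drawn. Reflections preserve Lebesgue measure, so $\bx$ and $\bx'$ are both uniform. Moreover, $u(\bx)=u$ whenever $\bx$ is regular.

Now estimate $V^N_G$ at $\bx$ and at $\bx'$, compute the term involving $\bar\varphi$ within $N^{-s/2-\delta}$, and return the sign of the resulting estimate of $\Delta(\bx)$. By \eqref{eq:regular}, \eqref{eq:sign} and Markov's inequality, this equals $F_k(u)$ with probability at least $1-C/n_k$. Outside an event of exponentially small probability, all these operations need only polynomially many digits of the point drawn. The total error probability is less than $k^{-4}$ for large $k$, and Lemma~\ref{lem:hard} gives $\PSPACE=\BPP$.

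On $[0,1]^N$, a network of polynomial size is $2^{N^{O(1)}}$-Lipschitz in its inputs and under small changes of its weights. After rounding, a Boolean circuit of polynomial size evaluates it within $2^{-N}$. Under the assumption in (i), the same reduction therefore gives $\PSPACE\subset\Ppoly$.

\emph{Step 5: the converse.} By \eqref{eq:lattice}, any polynomial accuracy is reached by $\hat V^{N,p}_G$ with $p=N^{O(1)}$. This value is given by a backward recursion of depth $p$, see \cite[Proposition 2.1]{LT}. Each level takes a maximum over at most $2^N$ decisions and an average over $2^{Np^3}$ sign patterns. A depth-first evaluation uses polynomial space. If $\PSPACE\subset\Ppoly$, the digits of the result are computed by circuits of polynomial size, and Lemma~\ref{lem:network} provides the networks. If $\PSPACE=\BPP$, they are computed in randomized polynomial time with an exponentially small failure probability. Clipping the output then gives the required mean error. \qed

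\appendix

\section{Technical results}\label{sec:appendix}

\begin{lemma}\label{lem:regular}
Consider a register of width $\ell$ with $N\ell^5\ge1$, and let $\bx$ be uniform on $[0,1]^N$. Then $\bx$ is balanced with probability at least $1-C\ell^2$. Moreover, for all $r>0$,
$$\P\big(|z(m(\bx))|>r\big)\le2/r^2,\qquad\P\big(|z(m(\bx))|\le r\big)\le C(r+\ell^2).$$
\end{lemma}
\begin{proof}
We have $\int f=0$ and $\int f^2=4\ell/3$. Thus $\vartheta(m(\bx))$ is centered, with variance at most $9/(\ell N)\le9\ell^4$. Next,
$$\bar\theta(t)=\frac3{2\ell^3}\int_0^t\frac1N\sum_k\1_{\{x_k\in J,\ \zeta_k>r\}}\,dr.$$
Under the joint law of $\bx$ and of the Brownian motions, the indicators are independent with mean $4\ell\,\P(\ell^2\zeta>r)$. Hence $\bar\theta(t)$ has mean $\Theta(t/\ell^2)$. By Minkowski's inequality, the joint $L^2$ norm of $\sup_t|\bar\theta(t)-\Theta(t/\ell^2)|$ is at most
$$\frac3{2\ell^3}\int_0^\infty\Big(\frac{4\ell\,\P(\ell^2\zeta>r)}N\Big)^{1/2}dr\le\frac C{\sqrt{\ell N}}\le C\ell^2.$$
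Markov's inequality, applied to $\vartheta(m(\bx))^2$ and to the conditional second moment of this supremum given $\bx$, proves the first claim.

The variable $z(m(\bx))$ is a normalized sum of independent centered variables with variance $2$, bounded by $C\ell^{-1/2}$. The last two claims follow from Chebyshev's inequality and from the Berry--Esseen theorem.
\end{proof}

The next lemma removes rounding errors by a median, a device also used in \cite{LSYZ}.

\begin{lemma}\label{lem:network}
Let $F:[0,1]^N\to\R$ be $1$-Lipschitz for the supremum norm. Suppose that a Boolean circuit of size $S$ returns $F$ within $\e$, in fixed-point notation, at every point of $\{0,1/q,\dots,1\}^N$. Then a network of size $(SNq)^{O(1)}$ approximates $F$ within $\e+1/q$ uniformly.
\end{lemma}
\begin{proof}
For $i\in[2N+1]$, round each $x_k$ down or up to the grid, according to whether the fractional part of $qx_k$ is below or above $i/(2N+2)$. Sums of ramp functions compute the bits of the result exactly, unless this fractional part is within $1/(4N+6)$ of the threshold. The Boolean gates are realized by $1-a$ and $(a+b-1)^+$. Each coordinate spoils at most one value of $i$, so at least $N+1$ of the $2N+1$ outputs are within $\e+1/q$ of $F(\bx)$. The same is then true of their median, which is computed by a sorting network.
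\end{proof}

The last lemma is the random self-reduction of Beaver and Feigenbaum \cite{BF} and of Lipton \cite{Lipton}.

\begin{lemma}\label{lem:hard}
There are functions $F_k:\{\pm1\}^{d_k}\to\{\pm1\}$, with $d_k=k^{O(1)}$, which are odd in their first variable, are computable in space polynomial in $k$, and have the following property. If a randomized polynomial-time algorithm computes $F_k$ at a uniform point with error probability at most $k^{-4}$ for all large $k$, then $\PSPACE=\BPP$. If randomized circuits of polynomial size do so, then $\PSPACE\subset\Ppoly$.
\end{lemma}
\begin{proof}
Fix a $\PSPACE$-complete language. Let $\mathbb K$ be a field with $2^r$ elements, where $k+2\le2^r<2k+4$, and identify it with $\{0,1\}^r$. Let $L_k:\mathbb K^k\to\mathbb K$ be the multilinear extension of the indicator of the language on $\{0,1\}^k$. It is computable in polynomial space. Encoding bits by signs, set
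$$F_k(u_1,y,w):=u_1(-1)^{w\cdot L_k(y)},\qquad u_1\in\{\pm1\},\quad y\in\mathbb K^k,\quad w\in\{0,1\}^r.$$
To compute $L_k(y_0)$, draw $y_1$ uniformly, and consider the points $y_0+ty_1$ for $k+1$ distinct nonzero values of $t$. Each of them is uniform. Recover $L_k$ at these points by taking $u_1$ at random and letting $w$ run through the $r$ unit vectors. Conditioning on $w$ multiplies the error probability by at most $2^r$. All answers are therefore correct except with probability $(k+1)r2^rk^{-4}=o(1)$. The polynomial $t\mapsto L_k(y_0+ty_1)$ has degree at most $k$, so interpolation gives $L_k(y_0)$. For circuits, the randomness is then removed by amplification and by fixing a good seed \cite{AB}.
\end{proof}

\end{document}
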